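# The Price of Auto-Tuning Clients in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving each of $m$ federated clients its own step size turns one hyperparameter into $m$. Methods such as $\Delta$-SGD set these step sizes automatically, but it has not been known how close any automatic method can come to the best choice. We answer this for smooth convex clients with a common minimizer. Let $\kappa^\star$ be the condition number under the best client step sizes, so that a perfectly tuned method halves the distance to the solution set in $\Theta(\sqrt{\kappa^\star})$ rounds. Without tuning, and with $K$ local gradient evaluations per round, we show that the optimal number of rounds for large $\kappa^\star$ is
$$\tilde\Theta\Big(\sqrt{\kappa^\star}\,\big(1+m/K^2\big)^{1/6}\Big).$$
A new tuning-free method, TRIAGE, attains this bound. The lower bound covers every deterministic algorithm whose clients stay in the span of the broadcasts and their own gradients. Hence about $\sqrt m$ local steps are necessary and sufficient to make auto-tuning free.

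## 1 Introduction

In federated learning (FL), a server coordinates $m$ clients in order to solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x), \tag{1}$$
where only client $i$ can evaluate $f_i$. Kim et al. (2024) argued that a shared step size is a poor fit for clients with different losses. Their method, $\Delta$-SGD, lets each client set its step size from its own curvature, and it performs well in experiments. Their main theorem, however, needs a horizon-dependent scaling of the step sizes and depends on the worst client's smoothness. It does not say whether auto-tuning can replace a search over client step sizes.

This question is well posed when the step sizes do not change the solution. With one local step, step sizes proportional to $w_1,\dots,w_m$ amount to gradient descent on $\sum_iw_if_i$. A point minimizes this sum for every $w>0$ exactly when it minimizes every $f_i$. We therefore assume a common minimizer, which the dissimilarity assumption of Kim et al. also implies for convex losses. Our benchmark is the condition number $\kappa^\star$ of the best weighted sum.

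**A first examination.** Let $f_1(x)=x_1^2/2$ and $f_i(x)=x_2^2/2$ for $i\ge2$. Here $\kappa^\star=1$, attained by giving client 1 as much weight as all the others together. Yet every client sees curvature 1. With its default parameters, $\Delta$-SGD shrinks $x_1$ by at most a fraction $1/m$ per round, so it needs $\Omega(m)$ rounds. A good step size depends on how a client's curvature overlaps with that of the others, and no client can measure this alone.

**Question and contributions.** How many more rounds does the best automatic method need than a perfectly tuned one?

- We give a method whose overhead is $\tilde O((1+m/K^2)^{1/6})$ for large $\kappa^\star$ (Theorem 1). It needs no weights, optimal values, smoothness upper bounds or distance estimates.
- We prove a matching lower bound (Theorem 2). It holds even if all smoothness constants are known up to a constant factor, the server sees every gradient, and the server's update is arbitrary.
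- These results identify a new role for local steps. With the best weights known, local steps do not improve the worst-case number of rounds. Without them, local steps save a factor of $K^{1/3}$ until $K\approx\sqrt m$.

| Known in advance | Method | Rounds to halve the distance |
|---|---|---|
| Best weights | accelerated gradient descent | $\Theta(\sqrt{\kappa^\star})$ |
| Optimal values $\min f_i$ | level method (Deng et al., 2024) | $\Theta(\sqrt{\kappa^\star})$ |
| Smoothness constants $L_i$ | acceleration with weights $1/L_i$ | $O(\sqrt{m\kappa^\star})$ |
| $L_i$ up to a constant factor | **best possible (this paper)** | $\tilde\Theta(\sqrt{\kappa^\star}(1+m/K^2)^{1/6})$ |

The last row holds whenever $\kappa^\star\ge mK^2$ or $K^2\ge m$.

## 2 Preliminaries and Related Work

**The tuned benchmark.** We make one assumption throughout.

**Assumption 1.** Each $f_i$ is convex, and its gradient has smallest Lipschitz constant $L_i\in(0,\infty)$. The set $X^\star=\bigcap_i\arg\min f_i$ is nonempty.

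Let $x^\star$ be the point of $X^\star$ nearest to the initial point $x_0$, and let $R=\|x_0-x^\star\|$ and $f_i^\star=f_i(x^\star)$. For $w\in\mathbb R^m_{\ge0}$ define
$$F_w=\sum_iw_i(f_i-f_i^\star),\qquad D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle .$$
Let $L(w)$ and $\mu(w)$ be the best constants such that, for all $x,y$,
$$\sum_iw_iD_i(x,y)\le\frac{L(w)}2\|x-y\|^2,\qquad F_w(x)\ge\frac{\mu(w)}2\operatorname{dist}(x,X^\star)^2 .$$
Set $\kappa^\star=\inf_{w\ne0}L(w)/\mu(w)$, which may be infinite. Since $D_i\ge0$,
$$w_iL_i\le L(w)\quad\text{for all } i. \tag{2}$$
Given near-optimal weights, accelerated gradient descent halves the distance to $X^\star$ in $O(\sqrt{\kappa^\star})$ rounds (Necoara et al., 2019). By (2), the weights $1/L_i$ have condition number at most $m\kappa^\star$. The example above shows that this loss of order $m$ can occur.

**The communication model.** Translate so that $x_0=0$. In round $t$ the server broadcasts one arbitrary vector $b_t\in\mathbb R^d$. Each client then evaluates $(f_i,\nabla f_i)$ at $K$ points in sequence. Each point lies in the span of $b_1,\dots,b_t$ and that client's earlier gradients. All choices are deterministic and may depend on every answer obtained so far by anyone. The output is arbitrary.

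Thus uploads and scalar messages are free. Any client optimizer that commutes with orthogonal maps satisfies the span condition. This includes $\Delta$-SGD with exact gradients, combined with any server optimizer.

**Related work on FL.** $\Delta$-SGD builds on the secant step size of Malitsky and Mishchenko (2020). Other adaptive methods use Polyak steps at the clients (Mukherjee et al., 2023), extrapolation at the server (Jhunjhunwala et al., 2023), or one shared AdaGrad-type step size (Wang et al., 2026). GradSkip (Maranjyan et al., 2022) adapts local work to known client condition numbers. Arjevani and Shamir (2015), Patel et al. (2024) and Novoselov et al. (2026) prove lower bounds for a fixed weighting, and the last two include common minimizers. None of these guarantees compares with the best vector of client step sizes.

**Related work on optimal scaling.** For linear systems, $\kappa^\star$ is the optimal inner-scaling condition number. Jambulapati et al. (2023) find such a scaling with $\tilde O((\kappa^\star)^{3/2})$ matrix-vector products. Kunstner et al. (2023) compete with the best per-coordinate step sizes, and we borrow their idea that a failed descent test gives a linear constraint on a vector of step sizes. Our update for those constraints follows proportional fairness (Kelly, 1997) and online covering (Buchbinder and Naor, 2009).

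When optimal values are known, level methods need no step sizes (Lan, 2015; Devanathan and Boyd, 2024; Deng et al., 2024). We use one as a final stage and claim no novelty for it. Our subject is the cost of not knowing these values, which is the objection Kim et al. raise against Polyak steps.

## 3 TRIAGE: Jointly Auto-Tuned Clients

Each client starts from some $\ell_i\in(0,L_i]$, such as any nonzero secant estimate of its curvature. The analysis uses
$$\rho=\max_iL_i/\ell_i,\qquad \Lambda=4\log(4m\rho),$$
but the algorithm does not. Let $a_k=k/2$ and $A_k=k(k+1)/4$. All our accelerated iterations start with $z_0=x_0$ and use
$$y_k=\frac{A_{k-1}z_{k-1}+a_kx_{k-1}}{A_k},\qquad z_k=\frac{A_{k-1}z_{k-1}+a_kx_k}{A_k}. \tag{3}$$

**Algorithm 1:** $\mathrm{Run}(C,x_0,N,\sigma)$, for a set $C$ of clients and $\sigma\ge1$.

1. Set $\eta_i=1/(\sigma\ell_i)$ for $i\in C$. Perform steps 2–5 for $k=1,\dots,N$.
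2. The clients in $C$ evaluate $f_i$ and $\nabla f_i$ at $y_k$.
3. Set $x_k=x_{k-1}-a_k\sum_{i\in C}\eta_i\nabla f_i(y_k)$ and form $z_k$.
4. Each client reports $d_i=2D_i(z_k,y_k)/\|z_k-y_k\|^2$, with $d_i=0$ if $z_k=y_k$.
5. If $\sum_i\eta_id_i>1$, *reject* the step. Replace each $1/\eta_i$ by $1/\eta_i+\lambda d_i$, with $\lambda>0$ chosen so that the new step sizes satisfy $\sum_i\eta_id_i=1/2$. Go back to step 3.
6. Return $z_N$ and the final step sizes.

For a single client, step 5 is the secant-type rule $\eta_i=1/(2d_i)$, and no communication is needed. Let $\mathrm{Local}_i(z,N)$ denote $\min_{0\le k\le N}f_i(z_k)$ over the accepted iterates of $\mathrm{Run}(\{i\},z,N,1)$.

**Algorithm 2:** $\mathrm{TRIAGE}(x_0,N)$.

1. Set $C_0=\{1,\dots,m\}$. Perform steps 2–4 for $j=0,1,\dots$ while $m_j:=|C_j|>K^2$.
2. Set $N_j=\lceil2^{-j/9}N\rceil$ and $(z,\eta)=\mathrm{Run}(C_j,x_0,N_j,1+m_j/N)$.
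3. Each $i\in C_j$ computes $c_i=\mathrm{Local}_i(z,KN_j)$ and its progress $p_i=f_i(z)-c_i$.
4. *Release* the $\lceil m_j/2\rceil$ clients with the smallest $\eta_ip_i$. They keep their values $c_i$. The others form $C_{j+1}$.
5. Each client that was never released sets $c_i=\mathrm{Local}_i(x_0,KN)$.
6. Run (3) from $x_0$ for $N$ steps, where $x_k$ is the projection of $x_{k-1}$ onto
$$\{x:\ f_i(y_k)+\langle\nabla f_i(y_k),x-y_k\rangle\le c_i\ \text{ for all } i\}.$$
Output $\hat x=z_N$.

Local runs proceed in parallel and are charged one round for every $K$ evaluations.

### 3.1 Convergence Analysis

**Technical challenges.** The final stage needs every $c_i$ to be close to $f_i^\star$, with errors measured in the unknown weights $w$. Purely local estimates lose a factor $m/K^2$. A joint run leaves half of its participants with small enough errors, but it does not reveal which half. TRIAGE uses local progress as a test for this. A client with a large error can fail to make progress, but its error is then at most proportional to the square root of its progress. Balancing the two estimates reduces the loss to about $(m/K^2)^{1/3}$.

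**Theorem 1.** Under Assumption 1, TRIAGE uses $O(N+\min\{\Lambda m,\Lambda^2\rho N\})$ rounds. Its output satisfies $\operatorname{dist}(\hat x,X^\star)\le R$ and, for every $w\ge0$,
$$F_w(\hat x)\le O\bigg(1+\Big(\frac{\Lambda^2m}{K^2}\Big)^{1/3}+\frac mN\bigg)\frac{L(w)R^2}{N^2}. \tag{4}$$
If $K^2\ge m$, it uses $O(N+\Lambda)$ rounds and $F_w(\hat x)\le6L(w)R^2/N^2$. All hidden constants are universal.

Divide (4) by $\mu(w)/2$ and optimize over $w$. The distance is halved for some
$$N=O\Big(\sqrt{\kappa^\star}\,(1+\Lambda^2m/K^2)^{1/6}+(m\kappa^\star)^{1/3}\Big), \tag{5}$$
and for all larger $N$. The first term dominates when $\kappa^\star\ge mK^2$. When $\kappa^\star\ge m^2$, the number of rounds is $\tilde O(\sqrt{\kappa^\star}(1+m/K^2)^{1/6})$ for every $\rho$, with $\rho$ entering only through logarithms.

Knowledge of $\kappa^\star$ is unnecessary. Restart from the latest output with $N=1,2,4,\dots$, using each value $\lceil\log_2(1/\varepsilon)\rceil$ times. No call increases the distance, so it is at most $\varepsilon R$ once $N$ has passed (5).

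## 4 A Matching Lower Bound

**Theorem 2.** There is a universal constant $C$ with the following property. Let $m\ge2$, $K,T\ge1$ and $d\ge11mKT$. For every $T$-round algorithm in the model of Section 2, there are functions satisfying Assumption 1 with all $L_i\in[1,288]$, and weights $w$, such that
$$\frac{L(w)}{\mu(w)}\le\frac{CT^2}{\min\{T,(1+m/K^2)^{1/3}\}}\qquad\text{and}\qquad\operatorname{dist}(\hat x,X^\star)\ge\frac R{\sqrt2}>0.$$

In particular, $F_w(\hat x)=\Omega((1+m/K^2)^{1/3})\,L(w)R^2/T^2$ for large $T$, which matches (4) up to $\Lambda^{2/3}$. Combining the two theorems gives the price of auto-tuning.

**Corollary 3.** Consider instances with $m\ge2$, $\kappa^\star\le\kappa$ and all $L_i\in[1,288]$. If $\kappa\ge mK^2$ or $K^2\ge m$, the optimal worst-case number of rounds to halve the distance to $X^\star$ is
$$\sqrt\kappa\,(1+m/K^2)^{1/6},$$
up to universal constants and powers of $\log m$.

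Theorem 2 also shows that when $m\ge K^2\kappa^3$, every algorithm needs $\Omega(\kappa)$ rounds. With that many clients, the whole benefit of acceleration is lost.

**Idea of the construction.** There are $n\approx(m/K^2)^{1/3}$ groups of $K^2n^2$ clients. Each group shares a direction of descent, which private coordinates hide from its individual members. The server can see all $n$ directions, but it can broadcast only one vector per round. As a result, most clients' losses fall by at most some amount $O(\theta)$.

At the end, the adversary declares that most members of one group could have descended by $n\theta$, while everyone else was already within $O(\theta)$ of optimal. Weighting only those members gives a well-conditioned problem. The proof is in Appendix A.2.

## 5 Conclusion

For convex clients with a common minimizer, automatic methods cannot always match the best client step sizes. For large $\kappa^\star$, the unavoidable overhead is $(1+m/K^2)^{1/6}$ up to logarithms, and TRIAGE attains it.

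Our bounds do not match in general when $K^2<m$ and $\kappa^\star<mK^2$. The lower bound does not cover randomized algorithms, coordinate-wise client optimizers, or a different server vector for each client. The upper bound assumes exact gradients and full participation. These cases remain open.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. Math. Oper. Res., 2009.
- Q. Deng, G. Lan and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.
- N. Devanathan and S. Boyd. Polyak minorant method for convex optimization. J. Optim. Theory Appl., 2024.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
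- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- D. Jhunjhunwala, S. Wang and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. ICLR, 2023.
- F. Kelly. Charging and rate control for elastic traffic. Eur. Trans. Telecommun., 1997.
- J. L. Kim, M. T. Toghani, C. A. Uribe and A. Kyrillidis. Adaptive federated learning with auto-tuned clients. ICLR, 2024.
- F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.
- Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. ICML, 2020.
- A. Maranjyan, M. Safaryan and P. Richtárik. GradSkip: Communication-accelerated local gradient methods with better computational complexity. arXiv:2210.16402, 2022.
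- S. Mukherjee, N. Loizou and S. U. Stich. Locally adaptive federated learning. arXiv:2307.06306, 2023.
- I. Necoara, Y. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. Math. Program., 2019.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
- Z. Wang, A. Dadras and A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.

## Appendix A: Missing Proofs

Section A.1 proves the upper bound, and Section A.2 proves the lower bound.

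### A.1 Proof of Theorem 1

We start from the standard one-step inequality for (3). Let $F$ be convex, and suppose that $F(z_k)$ exceeds the linearization of $F$ at $y_k$ by at most $\frac L2\|z_k-y_k\|^2$. Since $z_k-y_k=\frac{a_k}{A_k}(x_k-x_{k-1})$ and $a_k^2\le A_k$,
$$A_kF(z_k)\le A_{k-1}F(z_{k-1})+a_k\big[F(y_k)+\langle\nabla F(y_k),x_k-y_k\rangle\big]+\tfrac L2\|x_k-x_{k-1}\|^2. \tag{6}$$

**Lemma 4 (step sizes).** Algorithm 1 rejects at most $\Lambda|C|\min\{1,\rho/\sigma\}$ times. For every $w\ge0$, its final step sizes satisfy
$$\sum_{i\in C}w_i\big(1/\eta_i-\sigma\ell_i\big)\le\Lambda|C|\,L(w).$$

*Proof.* Let $S$ be the sum of the multipliers $\lambda$ used up to any given moment. A rejection changes $\eta$ to $\eta^+$ with
$$\sum_i\log\frac{\eta_i}{\eta_i^+}\ge\sum_i\Big(1-\frac{\eta_i^+}{\eta_i}\Big)=\lambda\sum_i\eta_i^+d_i=\frac\lambda2 .$$
Since $d_i\le L_i$, we have $1/\eta_i\le\sigma\ell_i(1+\rho S)$. Summing over rejections gives $S\le2|C|\log(1+\rho S)$. By concavity of the logarithm,
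$$\log(1+\rho S)\le\log(4|C|\rho)+\frac{1+\rho S}{4|C|\rho}-1\le\log(4|C|\rho)+\frac S{4|C|}.$$
Hence $S\le\Lambda|C|$. Every reported vector satisfies $\sum_iw_id_i\le L(w)$, which proves the second claim.

At a rejection put $t_i=\eta_id_i$ and $t=\sum_it_i>1$. Then $t_i\le\min\{t,\rho/\sigma\}$, so
$$\frac12=\sum_i\frac{t_i}{1+\lambda t_i}\ge\frac t{1+\lambda\min\{t,\rho/\sigma\}}\ge\frac1{1+\lambda\min\{1,\rho/\sigma\}}.$$
Thus $\lambda\ge\max\{1,\sigma/\rho\}$, and the bound on $S$ gives the first claim. ∎

**Lemma 5 (rates).**

(a) Algorithm 1 started at $x_0$ satisfies $\|z_N-x^\star\|\le R$ and $\sum_{i\in C}\eta_i(f_i(z_N)-f_i^\star)\le2R^2/N^2$.

(b) For all $z,v$, we have $\mathrm{Local}_i(z,N)\le f_i(v)+4L_i\|z-v\|^2/N^2$.

*Proof.* Fix $v$ and let $F=\sum_{i\in C}\eta_i(f_i-f_i(v))$, with the current step sizes. An accepted step satisfies (6) with $L=1$. We also have $F(y_k)+\langle\nabla F(y_k),v-y_k\rangle\le0$ and
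$$2a_k\langle\nabla F(y_k),x_k-v\rangle=\|x_{k-1}-v\|^2-\|x_k-v\|^2-\|x_k-x_{k-1}\|^2 .$$
So an accepted step does not increase the potential $A_kF(z_k)+\frac12\|x_k-v\|^2$. A rejection only lowers the step sizes. It therefore does not increase the potential either, provided $f_i\ge f_i(v)$ at the last accepted iterate for all $i\in C$.

For $v=x^\star$ this proviso always holds. Part (a) follows because $A_N\ge N^2/4$ and $z_N$ is a convex combination of the $x_k$.

For (b), there is nothing to prove if some accepted iterate has $f_i(z_k)\le f_i(v)$. Otherwise the potential is monotone, and the claim follows because a single client always has $\eta_i\ge1/(2L_i)$. ∎

**Lemma 6 (one phase).** The clients released in phase $j$ satisfy, for every $w\ge0$,
$$\sum_{i\text{ released}}w_i(c_i-f_i^\star)\le\bigg(22\Big(\frac{\Lambda^2m_j}{K^2}\Big)^{1/3}+\frac{4m_j}N\bigg)\frac{L(w)R^2}{N_j^2}.$$

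*Proof.* Scale $w$ so that $L(w)=1$. Put
$$\gamma_i=f_i(z)-f_i^\star,\qquad\epsilon_i=c_i-f_i^\star,\qquad E=\frac{2R^2}{N_j^2},\qquad\beta_i=\frac{4L_iR^2}{K^2N_j^2}.$$
Then $\gamma_i=p_i+\epsilon_i$, and both terms are nonnegative. Lemma 5(a) gives $\sum_i\eta_i\gamma_i\le E$, and (2) gives $w_i\beta_i\le2E/K^2$.

*Small progress implies small error.* Apply Lemma 5(b) with $v=z+\alpha(x^\star-z)$. By convexity,
$$p_i\ge\alpha\gamma_i-\alpha^2\beta_i\qquad\text{for all }\alpha\in[0,1].$$
If $p_i\ge\beta_i$, take $\alpha=1$ to get $\epsilon_i\le\beta_i$. If $0<p_i<\beta_i$, take $\alpha=\sqrt{p_i/\beta_i}$. If $p_i=0$, let $\alpha\to0$. In every case $\epsilon_i\le2\sqrt{\beta_ip_i}$.

*Two bounds for a released client.* Since $\sum_i\eta_ip_i\le E$, a released client has $\eta_ip_i\le2E/m_j$. With $r_i=w_i/\eta_i$, it follows that
$$w_i\epsilon_i\le\min\Big\{r_i\,\eta_i\gamma_i,\ \frac{4E}K\sqrt{\frac{r_i}{m_j}}\Big\}. \tag{7}$$

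*Balancing.* Let $\sigma=1+m_j/N$ and $\tau=(\Lambda^2m_j/K^2)^{1/3}\ge1$. By the first bound in (7), the released clients with $r_i\le2\sigma+\tau$ contribute at most $(2\sigma+\tau)E$.

Each remaining client has $r_i\le2(r_i-\sigma w_i\ell_i)$, because $w_i\ell_i\le1$. By Lemma 4, their values $r_i$ sum to at most $2\Lambda m_j$. For them $\sqrt{r_i}\le r_i/\sqrt\tau$, so the second bound in (7) gives a total of at most
$$\frac{8E\Lambda\sqrt{m_j}}{K\sqrt\tau}=8\tau E.$$
Altogether we obtain $(2\sigma+9\tau)E\le(11\tau+2m_j/N)E$. ∎

**Putting the bounds together.** We have $m_j\le2^{-j}m$ and $N_j\ge2^{-j/9}N$. The bounds of Lemma 6 are therefore dominated by geometric series with ratios $2^{-1/9}$ and $2^{-7/9}$. At most $K^2$ clients are never released. By Lemma 5(b) and (2), they contribute at most $4L(w)R^2/N^2$. Hence $\sum_iw_i(c_i-f_i^\star)$ is bounded by the right side of (4).

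In the final stage $c_i\ge f_i^\star$, so each polyhedron contains $x^\star$. The projection inequality gives
$$\|x_k-x^\star\|^2+\|x_k-x_{k-1}\|^2\le\|x_{k-1}-x^\star\|^2 .$$
Thus $\|\hat x-x^\star\|\le R$ and $\sum_k\|x_k-x_{k-1}\|^2\le R^2$. Following Deng et al. (2024), we sum (6), here with $F=F_w$. Its bracket is at most $\sum_iw_i(c_i-f_i^\star)$, so
$$F_w(\hat x)\le\sum_iw_i(c_i-f_i^\star)+\frac{2L(w)R^2}{N^2}.$$
This proves (4). If $K^2\ge m$ there are no phases, and the constant is $4+2=6$.

It remains to count rounds. By Lemma 4, the joint run in phase $j$ takes at most $2N_j+\Lambda\min\{m_j,\rho N\}$ rounds. Its local runs take $O(N_j+\Lambda)$ rounds. There are $O(\log m)$ phases, and steps 5 and 6 take $O(N+\Lambda)$ rounds. Summing gives the stated counts. ∎

### A.2 Proof of Theorem 2

We use a resisting oracle (Nemirovski and Yudin, 1983). A *fresh* vector is a unit vector orthogonal to all broadcasts made so far and to all fresh vectors drawn before it. The output counts as a last broadcast. The constructions below involve at most $11mKT$ broadcasts and fresh vectors in total, so fresh vectors are always available.

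#### The case $m<K^2$

This is the split chain of Arjevani and Shamir (2015). Draw a fresh $u_t$ after broadcast $t$, and draw $u_{T+1},\dots,u_{2T}$ after the output. Let $g_0=0$ and $g_l(x)=\langle u_l,x\rangle-1$. Client 2 holds the terms $\frac12(g_l-g_{l-1})^2$ with even $l\le2T$. Every other client holds those with odd $l$.

By induction, each client begins round $t$ inside $\operatorname{span}(b_1,\dots,b_t,u_1,\dots,u_{t-1})$. Only a holder of term $t$ can acquire $u_t$ during that round, and it does not hold term $t+1$. So the answers in round $t$ do not depend on later vectors.

Here $R^2=2T$, $\operatorname{dist}(\hat x,X^\star)^2\ge T$ and $L_i\in[1,2]$. Put unit weight on clients 1 and 2. Then $L(w)\le4$. Since $g_l^2\le2T\sum_k(g_k-g_{k-1})^2$, we also have $\mu(w)\ge1/(4T^2)$. This proves the theorem for $m<K^2$.

#### Hidden chains

From now on $m\ge K^2$. Set
$$n=\min\{T,\lfloor(m/K^2)^{1/3}\rfloor\},\qquad N=\lceil T/n\rceil,\qquad s=K^2n^2 .$$
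Pad the algorithm with idle rounds so that it has $nN$ rounds. Split $ns\le m$ clients into $n$ groups of size $s$. Let $j(i)$ be the group of client $i$, and let $\delta_1,\dots,\delta_n$ be the standard basis of $\mathbb R^n$. Each leftover client receives $\frac12\langle e,x\rangle^2$ for its own fresh $e$ and plays no further role.

Some fresh vectors will be *private* to a client $i$. Let $P_i$ be the projector onto their span, and put
$$\|x\|_i^2=\|P_ix\|^2+\|x\|^2/s .$$

**Lemma 7.** Right after each broadcast $b_t$, the adversary can choose vectors $v_{i,k}$ and weights $\Delta_{i,k}>0$ for $(t-1)K<k\le tK$ so that the following hold, with $v_{i,0}=0$.

(a) $v_{i,k}$ is orthogonal to $b_1,\dots,b_t$ and to $v_{i,1},\dots,v_{i,k-1}$.

(b) $\sum_k\langle v_{i,k}-v_{i,k-1},x\rangle^2/\Delta_{i,k}\le8\|x\|_i^2$ for all $x$.

(c) The average of $\sum_k\Delta_{i,k}$ over the $ns$ clients is at most $25sN$.

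(d) There is $H\in\mathbb R^{d\times n}$ with $H^\top v_{i,k}=\delta_{j(i)}$ for all $i$ and $k\ge1$, and $\|H\|_F^2\le3nN$. Its range lies in the span of the fresh vectors drawn in this lemma.

*Proof.* Divide the rounds into $N$ epochs of $n$ rounds. The vectors of an epoch will lie in the span of the fresh vectors drawn during it, so different epochs are orthogonal.

*Shared part.* In the first round of an epoch, let $U_t\in\mathbb R^{d\times n}$ have fresh columns. In each later round, choose a unit vector $\zeta_t\in\mathbb R^n$ whose span contains $U_{t-1}^\top b_t$. Draw a fresh $o_t$ and set
$$U_t=U_{t-1}+(o_t-\hat o_t)\zeta_t^\top,\qquad\hat o_t=U_{t-1}\zeta_t .$$
By induction, $U_t$ has orthonormal columns that are orthogonal to $b_1,\dots,b_t$. The vector $\hat o_t$ is orthogonal to the range of $U_{t'}$ for every $t'\ge t$. Hence the $\hat o_t$ form an orthonormal family, as do the $o_t$. For an index $k$ in round $t$, put $u_{i,k}=U_t\delta_{j(i)}$.

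*Private part.* Let $G=3\sqrt{Kn}$. For each $(i,k)$ draw a fresh private vector $e_{i,k}$. It will be labeled either *regular* or *exposed*.

In round $t$, project the broadcasts of the current epoch onto the span of all regular vectors drawn earlier in that epoch. Let $Z$ be the span of these projections. Later fresh vectors do not alter the projections, so $Z$ only grows within an epoch. Put $h_i=\operatorname{tr}(P_i\Pi_Z)$, where $\Pi_Z$ projects onto $Z$. Then $h_i$ is nondecreasing within the epoch, and
$$\sum_ih_i\le n,\qquad\|\Pi_Zx\|^2\le h_i\|x\|^2\quad\text{for }x\in\operatorname{range}P_i. \tag{8}$$

If $h_i>1/2$, label $e_{i,k}$ exposed and set $v_{i,k}=Ge_{i,k}$. Property (a) is then immediate. Otherwise label it regular and, dropping the index $i$, set
$$v_k=u_k+Ge_k+\xi_k,\qquad\xi_k=(I-\Pi_Z)\tilde\xi_k .$$
Here $\tilde\xi_k$ lies in the span $\mathcal E$ of the client's earlier vectors $e_l$ in this epoch, all of which are regular. We choose it as follows, maintaining $\|\tilde\xi_k\|\le1$ by induction.

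Let $S$ be the compression of $I-\Pi_Z$ to $\mathcal E$, so that $S\succeq I/2$ by (8). Let $J:\mathcal E\to\mathcal E$ send $e_l$ to $\tilde\xi_l$, and let $\alpha=\sum_l\langle u_k,u_l\rangle e_l$. Since $\dim\mathcal E\le Kn$, both $\|J\|$ and $\|\alpha\|$ are at most $G/3$. Define
$$\tilde\xi_k=-S^{-1}(GI+J^\top)^{-1}\alpha .$$
Its norm is at most $2\cdot\frac3{2G}\cdot\frac G3=1$. For an earlier index $l$ in the epoch, $\tilde\xi_l-\xi_l\in Z$ and $\xi_k\perp Z$, so
$$\langle v_k,v_l\rangle=\langle u_k,u_l\rangle+\langle S\tilde\xi_k,(GI+J)e_l\rangle=0 .$$
Finally, $\xi_k$ lies in the span of the epoch's regular vectors and is orthogonal to $Z$. It is therefore orthogonal to all broadcasts so far. This proves (a).

*Weights.* Each difference $v_k-v_{k-1}$ is a sum of terms from the table below. The last column bounds the sum of $\langle\text{term},x\rangle^2/\text{weight}$ over all terms of that type. Zero terms contribute nothing to it.

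| Term | Weight | Bound |
|---|---|---|
| $\zeta_{t,j(i)}(o_t-\hat o_t)$ | $s\zeta_{t,j(i)}^2$ | $4\lVert x\rVert^2/s$ |
| $+u$ when a shared part starts, $-u$ when it stops | $s$ | $2\lVert x\rVert^2/s$ |
| $\pm Ge_k$ | $G^2$ | $2\lVert P_ix\rVert^2$ |
| $\pm\xi_k$ | $Kn(1+sh_i)$ | $2\lVert x\rVert_i^2$ |

The first and third bounds follow from orthonormality. For the second, the shared part of an epoch starts once and stops at most once, either on exposure or when the epoch ends.

In the last row, $h_i$ takes its value at the creation of $\xi_k$. By (8), $\|P_i\xi_k\|^2+s\|(I-P_i)\xi_k\|^2\le1+sh_i$. Cauchy–Schwarz then gives $\langle\xi_k,x\rangle^2\le(1+sh_i)\|x'\|_i^2$, where $x'$ is the projection of $x$ onto the epoch's span. Each epoch has at most $2Kn$ such terms, and the values $\|x'\|_i^2$ sum over epochs to at most $\|x\|_i^2$.

Let $\Delta_{i,k}$ be the sum of the weights of the terms in $v_k-v_{k-1}$. Cauchy–Schwarz and the table give (b).

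The terms belonging to one epoch have total weight at most $s(\sum_t\zeta_{t,j(i)}^2+22+2sh_i)$, with $h_i$ taken at the end of the epoch. Averaged over clients, the first sum is at most 1, and $h_i$ is at most $1/s$ by (8). This gives (c).

*The matrix $H$.* Let $H$ be the sum over epochs of
$$U_{\rm first}+\sum_to_t\zeta_t^\top+\frac1G\sum_{e_{i,k}\text{ exposed}}e_{i,k}\delta_{j(i)}^\top,$$
where $U_{\rm first}$ is the epoch's initial matrix. Induction gives $H^\top U_t=I$, and $H^\top$ vanishes on regular vectors. Hence $H^\top v_{i,k}=\delta_{j(i)}$. By (8), fewer than $2n$ clients are exposed in an epoch. Each epoch thus adds at most $n+n+2n\cdot Kn/G^2\le3n$ to $\|H\|_F^2$. ∎

#### Placing the minimum afterwards

The next lemma puts a floor under a function without changing the answers already given. It uses a Moreau envelope, as is common in smooth lower bounds (Guzmán and Nemirovski, 2015). For $M\succ0$ write $\|x\|_M^2=x^\top Mx$ and $\|v\|_*^2=v^\top M^{-1}v$.

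**Lemma 8.** Let $\phi$ be convex and $\frac12$-smooth with respect to $\|\cdot\|_M$. Let $B\in\mathbb R$, $x^\star\in\mathbb R^d$ and $0\le\nu\le\lambda_{\min}(M)$. Define
$$\tilde\phi(p)=\max_h\big\{\phi(p+h)-\tfrac12\|h\|_M^2\big\},$$
$$\hat\phi(y)=\min_p\Big\{\max\big\{\tilde\phi(p),\,-B+\tfrac\nu2\|p-x^\star\|^2\big\}+\tfrac12\|y-p\|_M^2\Big\}.$$
Then $\hat\phi$ is convex and 1-smooth with respect to $\|\cdot\|_M$, and $\hat\phi\ge\phi$. Moreover:

(a) If $\phi(y)-2\|\nabla\phi(y)\|_*^2\ge-B+\nu\|y-x^\star\|^2$, then $\hat\phi$ and $\phi$ have the same value and gradient at $y$.

(b) $\hat\phi(y)\ge-B+\frac\nu4\|y-x^\star\|^2$ for all $y$. Equality holds at $x^\star$ if $\phi(x^\star)+\|\nabla\phi(x^\star)\|_*^2\le-B$.

*Proof.* The function $\tilde\phi$ is a supremum of convex functions. By smoothness, $\tilde\phi(p)\le\phi(p)+\|\nabla\phi(p)\|_*^2$. So $\hat\phi$ is the Moreau envelope of a finite convex function, which makes it convex and 1-smooth. Taking $h=y-p$ shows that $\hat\phi\ge\phi$.

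For (a), let $p=y-M^{-1}\nabla\phi(y)$. The concave problem defining $\tilde\phi(p)$ is stationary at $h=y-p$, so $\tilde\phi(p)=\phi(y)-\frac12\|\nabla\phi(y)\|_*^2$. Also
$$\tfrac\nu2\|p-x^\star\|^2\le\nu\|y-x^\star\|^2+\|\nabla\phi(y)\|_*^2 .$$
By the hypothesis, the inner maximum at $p$ equals $\tilde\phi(p)$, and therefore $\hat\phi(y)\le\phi(y)$. The nonnegative differentiable function $\hat\phi-\phi$ vanishes at $y$, so its gradient vanishes there too.

For (b), use $\frac\nu2\|p-x^\star\|^2+\frac\nu2\|y-p\|^2\ge\frac\nu4\|y-x^\star\|^2$. For the equality, take $p=y=x^\star$. ∎

#### The adversary

Run the construction of Lemma 7 for all grouped clients throughout, and set
$$\theta=100sN,\qquad R_1=10\theta n\sqrt N,\qquad\psi(x)=\frac{(\|x\|-2R_1)_+^2}{2s}.$$
Let $k_i$ be the largest $k\le KnN$ with $\sum_{l\le k}\Delta_{i,l}\le\theta$. We have $k_i\ge1$, because $\Delta_{i,1}\le11s$. Client $i$ *survives* if $k_i=KnN$. Otherwise it *retires* just before query $k_i+1$, and the adversary can detect this in time.

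At retirement, or after the output for a survivor, draw one more fresh private vector $e_{i,0}$. Define
$$W_i(x)=\sum_{k=2}^{k_i}\frac{\langle v_{i,k}-v_{i,k-1},x\rangle^2}{2\Delta_{i,k}}+\frac12\langle e_{i,0},x\rangle^2+\psi(x),\qquad\phi_i(x)=W_i(x)-\langle v_{i,1},x\rangle .$$

**Answering queries.** The first $k_i$ queries of client $i$ are answered with $\phi_i$. We claim by induction that its $k$th query $y$, made in round $t$, lies in
$$\operatorname{span}(b_1,\dots,b_t,v_{i,1},\dots,v_{i,k-1}).$$
Indeed, such a $y$ is orthogonal to $e_{i,0}$ and, by Lemma 7(a), to every $v_{i,l}$ with $l\ge k$. So the answer does not depend on future choices, and $\nabla\phi_i(y)\in\operatorname{span}(y,v_{i,1},\dots,v_{i,k})$. This continues the induction.

At such a query, telescoping and Cauchy–Schwarz give
$$\langle v_{i,1},y\rangle=\sum_{l=2}^k\langle v_{i,l-1}-v_{i,l},y\rangle\le\sqrt{2\theta W_i(y)}\le\tfrac14W_i(y)+2\theta .$$
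Take any $M\succeq144(P_i+I/s)$. By Lemma 7(b), $W_i$ is 9-smooth with respect to $\|\cdot\|_i$, and hence $\frac1{16}$-smooth with respect to $\|\cdot\|_M$. Since $W_i\ge0$, this gives $\|\nabla W_i\|_*^2\le W_i/8$. The term $k=1$ of Lemma 7(b) gives $\|v_{i,1}\|_*^2\le\theta/18$. Therefore $\|\nabla\phi_i\|_*^2\le W_i/4+\theta/9$, and
$$\phi_i(y)-2\|\nabla\phi_i(y)\|_*^2\ge\tfrac14W_i(y)-3\theta \tag{9}$$
at each of the first $k_i$ queries.

Call client $i$ a *decoy* if $f_i=\hat\phi_i$ with $M=288I$, $B=3\theta$ and $\nu=0$. This function does not depend on $x^\star$. By (9) and Lemma 8(a), it reproduces the answers given. A retiring client becomes a decoy at once, and its later queries are answered with $f_i$.

**Choosing the minimizer.** By Lemma 7(c), fewer than a quarter of the grouped clients retire. So more than $n/2$ groups have at least $s/2$ survivors. By Lemma 7(d), one such group $j^\star$ has $\|H\delta_{j^\star}\|^2\le6N$. Let $\mathcal S$ be its set of survivors. After the output, draw a fresh $e_\infty$ and set
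$$x^\star=\theta H(4\cdot\mathbf 1+n\delta_{j^\star})+R_1e_\infty .$$
Since $\|H\mathbf 1\|\le\sqrt n\|H\|_F\le n\sqrt{3N}$, the first summand has norm at most $(4\sqrt3+\sqrt6)\theta n\sqrt N\le R_1$. Hence
$$\|x^\star\|\le\sqrt2R_1,\qquad\|\hat x-x^\star\|\ge R_1. \tag{10}$$
Survivors outside $\mathcal S$ become decoys. For $i\in\mathcal S$, let $f_i=\hat\phi_i$ with
$$M=144(P_i+I/s),\qquad B=(3+n)\theta,\qquad\nu=\frac{n\theta}{32R_1^2}=\frac1{3200\,\theta nN}.$$
Note that $\nu\le1/(16s)\le\lambda_{\min}(M)$. We have $\|y-x^\star\|\le(\|y\|-2R_1)_++4R_1$, so
$$\nu\|y-x^\star\|^2\le4s\nu\,\psi(y)+32\nu R_1^2\le\tfrac14W_i(y)+n\theta .$$
By (9) and Lemma 8(a), these functions also reproduce every answer. The algorithm is deterministic, so on the fixed instance $(f_i)$ it outputs the same $\hat x$.

**Checking the instance.** By Lemma 7(d), $\langle v_{i,k},x^\star\rangle$ equals $(4+n)\theta$ in group $j^\star$ and $4\theta$ in the other groups, for every $k\ge1$. Thus $W_i(x^\star)=0$ and $\nabla\phi_i(x^\star)=-v_{i,1}$. Since $\|v_{i,1}\|_*^2\le\theta/18$, Lemma 8(b) shows that $x^\star$ minimizes the loss of every grouped client. It minimizes the leftover losses by orthogonality.

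Every matrix $M$ used is at most $288I$, so $L_i\le288$. Also $f_i(te_{i,0})\ge\phi_i(te_{i,0})\ge t^2/2$ for all $t$, which forces $L_i\ge1$.

Let $w$ be the indicator of $\mathcal S$. The projectors $P_i$ are mutually orthogonal and $|\mathcal S|\le s$, so $L(w)\le288$. By Lemma 8(b),
$$F_w(x)\ge\frac{s\nu}8\|x-x^\star\|^2 .$$
Hence $X^\star=\{x^\star\}$ and $\mu(w)\ge s\nu/4$. Since $N\le2T/n$,
$$\frac{L(w)}{\mu(w)}\le\frac{1152}{s\nu}\le4\cdot10^8\,nN^2\le\frac{1.6\cdot10^9\,T^2}n .$$
Finally, $n\ge\frac13\min\{T,(1+m/K^2)^{1/3}\}$, and (10) gives $\operatorname{dist}(\hat x,X^\star)\ge R/\sqrt2$. ∎
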